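\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\def\R{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Degenerate parabolic equations: a short proof]{A short proof of null controllability for one dimensional degenerate parabolic equations with first order terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35K65, 93B05, 93C20}
\keywords{degenerate parabolic equations, null controllability, Carleman estimates}

\begin{abstract}
We give a short, self-contained proof of a theorem of Flores and de Teresa on the equation $y_t-(a(x)y_x)_x+f(x,t,y,y_x)=h1_\omega$ in $(0,1)$. Here $a\in C[0,1]\cap C^1(0,1]$ is positive except at $0$, and $xa'\le Ka$ with $K<2$. If $f$ is a Carath\'eodory function with $|f|\le L(|y|+\sqrt a\,|y_x|)$, then every initial datum in $L^2$ admits a control and a corresponding solution that vanishes at a prescribed time. The proof uses one Carleman estimate for the principal part, one energy estimate and Schauder's theorem. It treats weak and strong degeneracy together.
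\end{abstract}
\maketitle

\section{Introduction and main result}

This note concerns the null controllability of a semilinear parabolic equation whose diffusion coefficient vanishes at an endpoint. Let $T>0$, let $\omega\subset(0,1)$ be open and non-empty, and put $Q=(0,1)\times(0,T)$ and $Q_\omega=\omega\times(0,T)$. The system is
\begin{equation}\label{e1}
\left\{\begin{array}{ll}
y_t-(a(x)y_x)_x+f(x,t,y,y_x)=h1_\omega & \text{in } Q,\\[2pt]
y(1,t)=0\quad\text{and}\quad
\left\{\begin{array}{ll} y(0,t)=0 & \text{(WDP)},\\ (ay_x)(0,t)=0 & \text{(SDP)},\end{array}\right. & t\in(0,T),\\[8pt]
y(x,0)=y_0(x) & \text{in }(0,1),
\end{array}\right.
\end{equation}
with datum $y_0\in L^2(0,1)$ and control $h\in L^2(Q_\omega)$. We assume throughout that
\begin{equation}\label{Ha}
a\in C[0,1]\cap C^1(0,1],\qquad a(0)=0,\qquad a>0\ \text{ and }\ xa'\le Ka\ \text{ in }(0,1],
\end{equation}
where $0\le K<1$ in the weakly degenerate problem (WDP) and $1\le K<2$ in the strongly degenerate problem (SDP). Then $x^K/a$ is nondecreasing, so
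\begin{equation}\label{lower}
a(x)\ge a(1)x^K .
\end{equation}
In particular $x^2/a$ is bounded and $x/a$ is integrable.

Let $H^1_a$ be the Hilbert space of the functions $u\in L^2(0,1)$, locally absolutely continuous in $(0,1]$, with $\sqrt a\,u_x\in L^2(0,1)$ and $u(1)=0$. In the WDP such functions are absolutely continuous in $[0,1]$, because $1/a\in L^1(0,1)$, and we also require $u(0)=0$. A \emph{solution} of \eqref{e1} is a function $y\in C([0,T];L^2(0,1))\cap L^2(0,T;H^1_a)$ with $y(0)=y_0$ and
\[
\frac{d}{dt}\int_0^1 yu+\int_0^1 ay_xu_x=\int_0^1\big(h1_\omega-f(x,t,y,y_x)\big)u
\quad\text{in }\mathcal D'(0,T),\quad\forall u\in H^1_a .
\]

For equations without first order terms, null controllability was proved by Cannarsa, Martinez and Vancostenoble \cite{CMV} when $a=x^\alpha$, and by Alabau-Boussouira, Cannarsa and Fragnelli \cite{ACF} for more general $a$. First order terms are treated in \cite{FT10,XZN} when $a=x^\alpha$. The result for general $a$ and a nonlinearity depending on $y_x$ is due to Flores and de Teresa \cite[Theorem 1]{FT}. We reprove it under the following weaker hypothesis.

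\medskip
\noindent{\bf Assumption F.} {\em The function $f(x,t,r,p)$ is measurable in $(x,t)\in Q$ and continuous in $(r,p)\in\R^2$, and there is $L>0$ such that}
\[
|f(x,t,r,p)|\le L\big(|r|+\sqrt{a(x)}\,|p|\big)\quad\text{\em for a.e. }(x,t)\text{ \em and all }(r,p).
\]

\begin{theorem}\label{T1}
Assume \eqref{Ha} and Assumption F, in the WDP or in the SDP. For every $y_0\in L^2(0,1)$ there are $h\in L^2(Q_\omega)$ and a solution $y$ of \eqref{e1} such that
\[
y(\cdot,T)=0\qquad\text{and}\qquad \int_0^T\!\!\int_\omega h^2\,dx\,dt\le C\int_0^1y_0^2\,dx .
\]
The constant $C$ depends only on $T$, $a$, $\omega$ and $L$.
\end{theorem}

\begin{remark}
In \cite{FT}, $a$ satisfies \eqref{Ha} and, in the SDP, a further monotonicity condition that we do not need. The function $f$ is Lipschitz in $(r,p)$, uniformly in $(x,t)$, and has the form $f=g\,r+G\,p$ with $|G|\le C|\beta(x)|$ and $\beta(x)/x$ bounded. Hence
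\[
|f(x,t,r,p)|\le|f(x,t,r,p)-f(x,t,0,p)|+|G(x,t,0,p)\,p|\le C(|r|+x|p|).
\]
Since $x\le C\sqrt a$, Assumption F holds, and Theorem \ref{T1} contains the theorem of \cite{FT}. Two points of wording deserve mention. The factor $r$ in $g\,r$ is omitted in the printed Assumptions A of \cite{FT}, although it is used in the proof. Also, what is established there, as here, is the existence of a controlled solution. Remarks \ref{misprint} and \ref{unique} show that the factor cannot be dropped and that solutions need not be unique.
\end{remark}

The proof in \cite{FT} starts from a Carleman estimate based on \cite{ACF}, and therefore on Hardy type inequalities, with $K=1$ as a separate case. Following \cite{IY}, two auxiliary control problems then give a second Carleman estimate, for sources in divergence form. This is followed by an observability inequality, a fixed point theorem for set-valued maps, and regularizations of $f$ and $y_0$.

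We avoid these steps by keeping the first order term out of the adjoint equation. All of $f$ is regarded as a source $F$. We find a weight $\rho$ and a null control for which $\rho y$ and $\rho\sqrt a\,y_x$ are bounded by a \emph{small} multiple of $\rho F$, plus a term in $y_0$. Schauder's theorem then concludes. Only textbook results are quoted.

Several ingredients come from earlier work. The Carleman computation and the duality argument follow Fursikov and Imanuvilov \cite{FI}, and near $x=0$ the spatial weight is that of \cite{ACF}. For nondegenerate equations, weights that stay finite at $t=0$ appear in \cite{BEG}, and a nonlinearity is treated as a source and absorbed by the Carleman parameter in \cite{HLP,ELM,BLM}. The closest work in method is that of Yu and Zhang \cite{YZ}, on stochastic equations with $a=x^\alpha$ and nonlinearities independent of $y_x$. In that setting they already use inequality \eqref{interp}, a correction of the weight that is linear in time, and an energy multiplier similar to ours. Lemma \ref{carleman} is a deterministic counterpart of their Proposition 3.4. Our contribution is to carry out this scheme under \eqref{Ha} alone and to show that it absorbs the first order term.

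Section 2 deals with the linear equation with a source. Theorem \ref{T1} is proved in Section 3.

\section{Linear problem}

We write $|\cdot|_2$ and $\|\cdot\|$ for the norms of $L^2(0,1)$ and $L^2(Q)$, and extend controls by zero outside $Q_\omega$. Let $Au=(au_x)_x$. Its domain $D(A)$ consists of the $u\in H^1_a$ such that $Au\in L^2(0,1)$ and $\int_0^1 zAu=-\int_0^1au_xz_x$ for all $z\in H^1_a$. The last condition means that $au_xz\to0$ as $x\to0$. This section is about the system
\begin{equation}\label{lin}
y_t-Ay=F+h1_\omega\quad\text{in }Q,\qquad y(0)=y_0 .
\end{equation}

Every $u\in H^1_a$ satisfies $u(x)^2\le|\sqrt a\,u_x|_2^2\int_x^1 d\xi/a(\xi)$. The last factor is integrable in $x$, with integral $\int_0^1x/a$. So $|\sqrt a\,u_x|_2$ is an equivalent norm on $H^1_a$, and the embedding of $H^1_a$ in $L^2(0,1)$ is compact by the Arzel\`a--Ascoli theorem and dominated convergence. Hence $L^2(0,1)$ has an orthonormal basis $(e_k)\subset D(A)$ with $Ae_k=-\lambda_ke_k$ and $0<\lambda_k\to\infty$. A subscript $k$ will denote a coefficient in this basis.

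\begin{theorem}\label{wp}
Let $y_0\in L^2(0,1)$ and $\Phi=F+h1_\omega\in L^2(Q)$. Then \eqref{lin} has a unique solution, determined by
\begin{equation}\label{ode}
y_k'+\lambda_ky_k=\Phi_k,\qquad y_k(0)=(y_0)_k ,
\end{equation}
and $y_t\in L^2((0,1)\times(\tau,T))$ for every $\tau>0$. For fixed $y_0$, weak convergence of $\Phi$ in $L^2(Q)$ implies strong convergence of $y$ in $L^2(0,T;H^1_a)$.
\end{theorem}

\begin{proof}
The first part is the classical solution by eigenfunction expansion. For the second we may take $y_0=0$. We have $\|\sqrt a\,y_x\|^2=\sum_k\int_0^T\lambda_ky_k^2$, and $\Phi_k\mapsto\lambda_k^{1/2}y_k$ is a compact convolution operator on $L^2(0,T)$ of norm at most $\lambda_k^{-1/2}$. These norms tend to zero, so the direct sum is compact.
\end{proof}

The goal of the section is the following result.

\begin{theorem}\label{T3}
Assume \eqref{Ha} and let $\eps>0$. There are a continuous function $\rho$ on $[0,1]\times[0,T)$ with $\inf\rho>0$, a constant $C_\eps$, and a linear map $(y_0,F)\mapsto h\in L^2(Q_\omega)$, defined for $y_0\in L^2(0,1)$ and $\rho F\in L^2(Q)$, such that the solution of \eqref{lin} satisfies $y(T)=0$ and
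\begin{align}
\|\rho y\|+\|\rho\sqrt a\,y_x\|&\le\eps\|\rho F\|+C_\eps|y_0|_2,\label{gain}\\
\|h\|&\le C_\eps\big(\|\rho F\|+|y_0|_2\big).\label{cost}
\end{align}
\end{theorem}

\subsection{A Carleman estimate for the principal part}

After shrinking $\omega$, we may assume that it is an interval with $\overline\omega\subset(0,1)$. Fix $\omega'=(x_1,x_2)\Subset\omega$ and $\nu>0$ such that $2\nu+a'/a\ge1$ on $[x_2,1]$. Choose $q\in C^2[0,1]$ with
\[
q(x)=x\ \text{ on }[0,x_1],\qquad q(x)=-e^{-\nu x}\ \text{ on }[x_2,1],
\]
and put $\mu=2q'-qa'/a$. On $(0,x_1]$ we have $\mu=2-xa'/a\ge2-K$, and on $[x_2,1]$ we have $\mu=e^{-\nu x}(2\nu+a'/a)\ge e^{-\nu}$. Thus
\begin{equation}\label{q}
|q|\le Cx\ \text{ in }(0,1),\qquad q(1)<0,\qquad \mu\ge c\ \text{ and }\ |q|\ge cx\ \text{ outside }\omega'.
\end{equation}
In this section $c$ and $C$ are positive constants depending only on $T$, $a$ and $\omega$. They never depend on the parameters $s$ and $M$ introduced next.

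Since $q/a$ is integrable, there is $\eta\in C[0,1]$ with $\eta'=-q/a$ in $(0,1]$ and $\eta\ge1$. For $s\ge1$ define
\[
\theta(t)=\frac{sT^2}{(T-t)^2},\qquad \ph=\theta(t)\eta(x)-Mt,\qquad m=\theta\sqrt{1+\theta x^2},\qquad \rho=\frac{e^{\ph}}{m},
\]
\[
U=\ph_t+a\ph_x^2=\theta'\eta+\theta^2\frac{q^2}{a}-M .
\]
We choose $M=M(s)>0$ so large that $U(\cdot,0)\le-1$. Note that
\begin{equation}\label{theta}
m\ge\theta\ge s,\qquad 0<\theta',\,\theta''\le C\theta^2/s,\qquad U\le C\theta^2 .
\end{equation}
Also $\inf\rho>0$, because $e^\ph\ge e^{\theta-MT}$ and $m^2\le2\theta^3$.

Let $\mathcal P$ be the space of finite sums $\sum_k\zeta_k(t)e_k(x)$ in which every $\zeta_k\in C^1[0,T]$ vanishes near $T$.

\begin{lemma}\label{carleman}
There are $s_0\ge1$ and $C$ such that, for all $s\ge s_0$ and $v\in\mathcal P$,
\[
|e^{-\ph(\cdot,0)}v(0)|_2^2+\|v/\rho\|^2\le C\Big(\|e^{-\ph}(v_t+Av)\|^2+\|1_\omega v/\rho\|^2\Big).
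\]
\end{lemma}

\begin{proof}
For both boundary conditions, the terms at $x=0$ are handled by one fact, which holds because $1/x$ is not integrable:
\begin{equation}\label{zero}
\text{if }\psi\in L^1(0,1)\cap C(0,1],\text{ then }x\psi(x)\to0\text{ along some sequence }x\to0 .
\end{equation}

\noindent\emph{Step 1. The cross product.}
Put $w=e^{-\ph}v$, so that $aw_x=e^{-\ph}(av_x+\theta qv)$. As $q/\sqrt a$ is bounded, $w\in C^1([0,T];H^1_a)$ and $(aw_x)_x\in C([0,T];L^2(0,1))$. For $z\in H^1_a$ the product $aw_xz$ has an integrable derivative in $x$, hence a limit at $x=0$. This limit is zero, by $v(t)\in D(A)$ and \eqref{zero} with $\psi=vz$. Thus $w(t)\in D(A)$.

With $Bw=2qw_x+q'w$ we have
\[
e^{-\ph}(v_t+Av)=P^+w+P^-w,\qquad P^+w=Aw+Uw,\qquad P^-w=w_t-\theta Bw .
\]
Since $w$ vanishes near $t=T$,
\[
\iint_Q w_t\,P^+w=\frac12\int_0^1(aw_x^2-Uw^2)\Big|_{t=0}-\iint_Q\Big(\frac12\theta''\eta+\theta\theta'\frac{q^2}{a}\Big)w^2 .
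\]
For fixed $t$, the identities $a^2(q/a)'+aq'=\mu a$ and $(q^2/a)'=\mu q/a$ give
\begin{align*}
-\int_0^1Aw\,Bw&=-\int_0^1\frac qa\big((aw_x)^2\big)_x+\int_0^1aw_x(q'w)_x\\
&=-(qaw_x^2)\big|_{x=1}+\int_0^1\big(\mu aw_x^2+aq''ww_x\big),\\
-\int_0^1Uw\,Bw&=-\int_0^1U(qw^2)_x=\int_0^1qU_xw^2=\int_0^1(\theta^2\mu-\theta')\frac{q^2}{a}w^2 .
\end{align*}
Here we integrated by parts on $(\delta,1)$ and let $\delta\to0$ along a sequence on which the boundary terms $qaw_x^2$ and $qUw^2$ tend to zero. Such a sequence is given by \eqref{zero} with $\psi=aw_x^2+w^2$. The function $\mu$ may be unbounded near $0$, but it is positive there, so monotone convergence applies to the integrals containing it.

Multiply the last two identities by $\theta$, integrate in $t$ and add the first. Since $q(1)<0$ and $U(\cdot,0)\le-1$,
\begin{equation}\label{cross}
\iint_QP^+w\,P^-w\ge\frac12|w(0)|_2^2+\iint_Q\mu\Big(\theta aw_x^2+\theta^3\frac{q^2}{a}w^2\Big)-\iint_Q\mathcal R,
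\end{equation}
where $\mathcal R=\frac12\theta''\eta w^2+2\theta\theta'(q^2/a)w^2-\theta aq''ww_x$.

\medskip
\noindent\emph{Step 2. The remainder.}
Let $E=\theta aw_x^2+\theta^3(x^2/a)w^2$. Integrating by parts, with \eqref{zero} for $\psi=w^2$, we find
\begin{equation}\label{interp}
\int_0^1\theta^2w^2=-2\int_0^1\theta^2xww_x\le\int_0^1E .
\end{equation}
By \eqref{q} and \eqref{theta}, $|\mathcal R|\le Cs^{-1/2}(E+\theta^2w^2)$. Hence $\iint_Q|\mathcal R|\le Cs^{-1/2}\iint_QE$. By \eqref{q} again, the integrand containing $\mu$ in \eqref{cross} is at least $cE-C1_{\omega'}E$. So, for large $s$,
\begin{equation}\label{almost}
\|P^+w\|^2+|w(0)|_2^2+c\iint_QE\le\|P^+w+P^-w\|^2+C\int_0^T\!\!\int_{\omega'}E .
\end{equation}

\noindent\emph{Step 3. The local term.}
Take $\chi\in C^1_c(\omega)$ with $\chi=1$ on $\omega'$. Multiplying $P^+w$ by $\theta\chi^2w$ gives
\[
\iint_Q\theta\chi^2aw_x^2=\iint_Q\theta\chi^2w\,(Uw-P^+w)-2\iint_Q\theta\chi\chi'aww_x .
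\]
As $U\le C\theta^2$, Young's inequality yields, for every $\gamma\in(0,1)$,
\[
\int_0^T\!\!\int_{\omega'}E\le\gamma\|P^+w\|^2+\frac C\gamma\iint_{Q_\omega}\theta^3w^2 .
\]
We insert this in \eqref{almost}, with $\gamma$ fixed so small that $\|P^+w\|^2$ is absorbed. Finally, $\theta^3\le Cm^2$ in $Q_\omega$, and $\|mw\|^2\le C\iint_QE$ by \eqref{interp} and the boundedness of $a$. Since $mw=v/\rho$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

Let $s\ge s_0$ and $N=\|\rho F\|+|e^{\ph(\cdot,0)}y_0|_2$.

\medskip
\noindent\emph{Step 1. The control.}
For $v\in\mathcal P$ set
\[
\ell(v)=\int_0^1y_0v(0)+\iint_QFv,\qquad Jv=\big(e^{-\ph}(v_t+Av),\,1_\omega v/\rho\big)\in X,
\]
where $X=L^2(Q)\times L^2(Q_\omega)$. Lemma \ref{carleman} gives $|\ell(v)|\le CN\|Jv\|_X$. By the Riesz theorem there is a unique $z=(z_1,z_2)$ in the closure of $J\mathcal P$ with $\ell(v)=-(z,Jv)_X$ for all $v\in\mathcal P$. It depends linearly on $(y_0,F)$, and $\|z\|_X\le CN$. The functions $y=e^{-\ph}z_1$ and $h=z_2/\rho$ belong to $L^2(Q)$ and satisfy
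\begin{equation}\label{dual}
\|m\rho y\|+\|\rho h\|\le CN,
\end{equation}
\[
-\iint_Qy\,(v_t+Av)=\int_0^1y_0v(0)+\iint_Q(F+h1_\omega)v\qquad\forall v\in\mathcal P .
\]
For $v=\zeta(t)e_k(x)$ this identity is the weak form of \eqref{ode}. So $y$ is the solution of \eqref{lin}, and in particular $y\in C([0,T];L^2(0,1))$. By \eqref{dual}, $\int_0^Te^{2\theta}|y(t)|_2^2\,dt$ is finite, whereas $\int_0^Te^{2\theta}dt$ is not. Therefore $y(T)=0$.

\medskip
\noindent\emph{Step 2. The gradient.}
Let $\kappa=1-K/2\in(0,1]$. Since $M>0$ and $m_t\ge0$,
\[
\frac{\rho_t}{\rho}\le\theta'\eta\le Cs^{-1}m^2 .
\]
Moreover $|\rho_x|/\rho\le\theta|q|/a+\theta x\le C\theta x/a$. Using \eqref{lower} and $\xi^\kappa\le1+\xi$ for $\xi\ge0$, we get
\[
\frac{a\rho_x^2}{\rho^2}\le C\theta^2x^{2\kappa}=C\theta^{2-\kappa}(\theta x^2)^\kappa\le Cs^{-\kappa}m^2 .
\]
Away from $t=T$ the functions $\rho$, $\rho_t$ and $\sqrt a\,\rho_x$ are bounded, so we may test \eqref{lin} with $\rho^2y$. As $2a|\rho\rho_xyy_x|\le\frac12\rho^2ay_x^2+2a\rho_x^2y^2$, this gives
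\[
\frac12\frac{d}{dt}\int_0^1\rho^2y^2+\frac12\int_0^1\rho^2ay_x^2
\le\int_0^1(\rho\rho_t+2a\rho_x^2)y^2+\int_0^1\rho^2(F+h1_\omega)y .
\]
Integrating over $(\tau,T-\tau)$ and letting $\tau\to0$, we obtain
\[
\|\rho\sqrt a\,y_x\|^2\le|\rho(\cdot,0)y_0|_2^2+Cs^{-\kappa}\|m\rho y\|^2+2\|\rho(F+h1_\omega)\|\,\|\rho y\| .
\]
Because $m\ge s$, we have $|\rho(\cdot,0)y_0|_2\le N/s$ and, by \eqref{dual}, $\|\rho y\|\le CN/s$. Hence
\[
\|\rho y\|+\|\rho\sqrt a\,y_x\|\le Cs^{-\kappa/2}N .
\]
Now fix $s\ge s_0$ with $Cs^{-\kappa/2}\le\eps$. This proves \eqref{gain}, and \eqref{cost} follows from \eqref{dual} and $\inf\rho>0$. \qed

\section{Null controllability of the semilinear equation}

\begin{proof}[Proof of Theorem \ref{T1}]
Apply Theorem \ref{T3} with $\eps=1/(2L)$. Given $y_0$, put $R=2LC_\eps|y_0|_2$ and
\[
\mathcal B=\{F\in L^2(Q):\ \|\rho F\|\le R\}.
\]
This is a non-empty, closed, convex subset of $L^2(Q)$. For $F\in\mathcal B$ let $h$ and $y$ be the control and the state given by Theorem \ref{T3}, and define $\Lambda(F)=-f(x,t,y,y_x)$. By Assumption F and \eqref{gain},
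\[
\|\rho\Lambda(F)\|\le L\big(\eps R+C_\eps|y_0|_2\big)=R,
\]
so $\Lambda$ maps $\mathcal B$ into itself.

Let $(F^n)$ be a sequence in $\mathcal B$, with controls $h^n$ and states $y^n$. Along a subsequence, $\rho F^n\rightharpoonup\rho F$ in $L^2(Q)$ for some $F\in\mathcal B$, with control $h$ and state $y$. Then $F^n\rightharpoonup F$, and $h^n\rightharpoonup h$ by linearity and \eqref{cost}. By Theorem \ref{wp}, $y^n\to y$ and $\sqrt a\,y^n_x\to\sqrt a\,y_x$ in $L^2(Q)$. Along a further subsequence both converge almost everywhere and are dominated by a function in $L^2(Q)$. Assumption F and dominated convergence then give $\Lambda(F^n)\to\Lambda(F)$ in $L^2(Q)$. This shows both that $\Lambda(\mathcal B)$ is relatively compact and that $\Lambda$ is continuous.

By Schauder's theorem, $\Lambda$ has a fixed point $F\in\mathcal B$. Its state solves \eqref{e1} and vanishes at time $T$. Its control satisfies $\|h\|\le C_\eps(2LC_\eps+1)|y_0|_2$ by \eqref{cost}.
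\end{proof}

We end with two remarks on the statement in \cite{FT}. Neither is used above.

\begin{remark}\label{misprint}
If one only asks that $f=g+Gp$ with $g(\cdot,\cdot,r,p)\in L^\infty(Q)$ for each $(r,p)$, as printed in \cite{FT}, then $f=g=-2|p|$ is allowed, and null controllability fails. Take the SDP with $a=x$, $\omega=(\frac12,1)$ and $y_0=1$. Let $\chi\ge0$ be smooth, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,1]$. For $0<\delta<\frac14$ let $\phi=\min(1,\delta^2/x^2)$. Since $x|\phi'|\le2\phi$, testing the equation with $\chi\phi$ gives, for any control and any solution,
\[
\int_0^1y(T)\chi\phi\ge\int_0^1\chi\phi-\iint_Qx|y_x\chi'|\phi\ge\delta-C\delta^2\|\sqrt x\,y_x\| .
\]
The right-hand side is positive for small $\delta$, so $y(T)\ne0$.
\end{remark}

\begin{remark}\label{unique}
For given $y_0$ and $h$, the energy estimate and Gronwall's lemma show that \eqref{e1} has at most one solution if $f$ is uniformly Lipschitz with respect to $(r,\sqrt a\,p)$. This covers every linear $f$ satisfying Assumption F. In the WDP a uniform Lipschitz condition in $(r,p)$ is enough, because $1/a\in L^1(0,1)$ implies $|u/\sqrt a|_2\le\gamma|\sqrt a\,u_x|_2+C_\gamma|u|_2$ on $H^1_a$ for every $\gamma>0$.

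In the SDP the hypotheses of \cite{FT} do not imply uniqueness. Let $a=x$ and $W=\frac t2\big(e^{-x/t}-e^{(x-2)/t}\big)$. Then $-1\le W_x<0$, $0\le W\le t|W_x|$, and
\[
W_t-(xW_x)_x=e^{-x/t}\big(1-\xi e^{-2\xi}\big),\qquad \xi=(1-x)/t .
\]
So $b=-(W_t-(xW_x)_x-W+xW_x)/W_x$ is bounded. With $\sigma=|r|+x|p|$, put
\[
f=-r+xp+b(x,t)\max\{-\sigma,\min\{p+1,\sigma\}\}.
\]
This function is Lipschitz in $(r,p)$ and $|f|\le C\sigma$, so $f=gr+Gp$ with $|g|\le C$ and $|G|\le Cx$. Both $1-x$ and $1-x+W$ solve \eqref{e1} with $h=0$ and $y_0=1-x$.
\end{remark}

\end{document}
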